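\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Maximal Growth of 2-Dimensional Martingales\\ without Commuting Filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a two-parameter martingale, for an arbitrary filtration, with $L^2$-bounded differences and variance $O(n^2)$ at $(n,n)$. We prove that its maximum over the $n\times n$ square is $O(n^{5/4}\log n)$ in probability, and that the exponent $5/4$ cannot be lowered. Our examples converge to the Brownian sheet in finite dimensional distributions but are not tight. For any given finite $p$, tightness can fail even when the differences are orthonormal and bounded in $L^p$.
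\end{abstract}

\section{Introduction}

We ask how large a two-parameter martingale can become when its filtration is only assumed to be increasing. Let $S_{i,j}$ be the rectangular partial sums of a field $\{x_{i,j}\}$, and let $S_n^*=\max_{i,j\le n}|S_{i,j}|$. If $S$ is a martingale for a {\sl commuting} filtration (condition (F4) of \cite{cw}), the inequality of \cite{cairoli} gives $\|S_n^*\|_2\le4\|S_{n,n}\|_2$. Commutation is the standard setting for martingale proofs of invariance principles; see \cite{vw}, \cite{giraudo} and \cite{cdm}.

\cite{tseng} states Cairoli's inequality, a tightness lemma and an invariance principle for non-stationary fields without assuming commutation. We show that the assumption cannot be left out, and we measure what is lost without it.

Suppose that $\sup E[x_{i,j}^2]<\infty$ and $E[S_{n,n}^2]=O(n^2)$. For a martingale, Doob's inequality applied to each row bounds $S_n^*$ by order $n^{3/2}$, whereas commutation would give order $n$. The correct exponent is $5/4$. Our results are summarized below, where $0$-dependence is the case $m=0$ of Tseng's $m$-dependence.

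\begin{center}
\begin{tabular}{lcc}
\hline
Hypothesis & Examples & Upper bound\\
\hline
$S$ a martingale & $n^{5/4}$ & $n^{5/4}\log n$\\
$S$ a martingale, $x$ orthonormal & $n\log^{1/2}n$ & $n\log^{3/2}n$\\
$x$ $0$-dependent and orthonormal & $n\log n$ & $n\log^{3/2}n$\\
\hline
\end{tabular}
\end{center}

The upper bounds hold in probability. The examples reach the listed order up to any prescribed factor tending to zero. They have uniformly integrable squares, satisfy Tseng's conditional variance condition, and converge to the Brownian sheet in finite dimensional distributions. The last one meets every hypothesis of his tightness lemma and of his main theorem, so neither holds as stated. We do not determine the exact powers of the logarithm.

That Cairoli's theory can fail without commutation is classical: \cite{dp} give a bounded martingale that diverges. The maximal inequality is easily violated by placing suitable $\sigma$-algebras along an antidiagonal. In that construction, however, the large value is a single difference, so $E[(S_n^*)^2]$ is of no larger order than $\sum E[x_{i,j}^2]$. An invariance principle assumes that this sum and the variance are both $O(n^2)$. We know of no earlier counterexample under both constraints.

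The product field of \cite{ww} shows that the limit need not be Gaussian, but its filtration commutes and its partial sums are tight. For general orthonormal fields, the Rademacher--Menshov method gives the upper bound $n\log^2n$ (\cite{agnew}). Our last example borrows the kernel $1/k$ from the one-parameter theory of that method (see \cite{ks}). The two martingale examples need a different construction.

Section~\ref{sec:prelim} collects definitions and standard estimates. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:block} builds the martingale behind the first two examples, and Section~\ref{sec:main} proves the lower bounds.

\section{Preliminary Facts}
\label{sec:prelim}

\subsection{Fields and filtrations}

Points of the plane are ordered component-wise. Let $\{x_z\}_{z\in\mathbb N^2}\subset L^2$ be adapted to an increasing family $\{\mathcal F_z\}$ of $\sigma$-algebras, and put
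$$
S_z=\sum_{z'\le z}x_{z'},\qquad X_n(t_1,t_2)=\frac1nS_{[nt_1],[nt_2]},\quad (t_1,t_2)\in[0,1]^2 .
$$
If a coordinate of $z$ is zero, then $S_z=0$ and $\mathcal F_z$ is trivial.

\begin{definition}
$S$ is a {\sl martingale} if $E[S_{z'}|\mathcal F_z]=S_z$ whenever $z\le z'$. The field is {\sl $0$-dependent} if $E[x_{i,j}|\mathcal F_{i-1,j}]=E[x_{i,j}|\mathcal F_{i,j-1}]=0$ for all $i,j\ge1$.
\end{definition}

For a commuting filtration the two properties are equivalent, and they make the field uncorrelated. In general they differ, but each implies
\begin{equation}
\label{eq:weak}
E[x_{i,j}|\mathcal F_{i-1,j-1}]=0 .
\end{equation}
The letters $c$ and $C$ denote positive constants. They may depend on a moment exponent $p$ when one has been fixed.

\subsection{One-parameter estimates}

The first lemma is a maximal form of an inequality of \cite{bt}. The second is the summation principle of \cite{sw}.

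\begin{lemma}
\label{lem:exp}
Let $d_1,\dots,d_n$ be square integrable martingale differences for $\{\mathcal G_i\}$, and let $V=\sum_i(d_i^2+E[d_i^2|\mathcal G_{i-1}])$. For $\lambda,v>0$,
$$
P\Big(\max_k\Big|\sum_{i\le k}d_i\Big|\ge\lambda,\ V\le v\ \Big|\ \mathcal G_0\Big)\le2e^{-\lambda^2/2v}.
$$
\end{lemma}

\begin{proof}
For all real $t$ we have $e^{t-t^2/2}\le1+t+t^2/2$. Hence
$$
\exp\sum_{i\le k}\Big(\theta d_i-\frac{\theta^2}2\big(d_i^2+E[d_i^2|\mathcal G_{i-1}]\big)\Big)
$$
is a supermartingale. Apply its maximal inequality with $\theta=\pm\lambda/v$.
\end{proof}

\begin{lemma}
\label{lem:sum}
Let $Z_1,\dots,Z_n\ge0$ satisfy $P(Z_i>t)\le a_i/t$ for all $t>0$. Then
$$
P\Big(\sum_iZ_i>v\Big)\le\frac{2\log(2n)}v\sum_ia_i .
$$
\end{lemma}

\begin{proof}
Put $Z_i'=(Z_i\wedge v-v/2n)_+$. Then $E[Z_i']\le a_i\log(2n)$, and $\sum Z_i>v$ implies $\sum Z_i'\ge v/2$. Apply Markov's inequality.
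\end{proof}

\subsection{Infinitely divisible arrays}

Let $B$ be a finite set and $\nu$ a measure on $\mathbb R^B$ with $\int|y|^2d\nu<\infty$. The {\sl array generated by $\nu$} is the random vector $\xi\in\mathbb R^B$ with
\begin{equation}
\label{eq:cf}
E[e^{i\langle t,\xi\rangle}]=\exp\int(\cos\langle t,y\rangle-1)\,d\nu .
\end{equation}
It is the sum, with independent random signs, of the points of a Poisson process of intensity $\nu$. It is centered, with covariance $\int yy^{\top}d\nu$. For $p\ge2$, Kunita's inequality (\cite{applebaum}, Theorem 4.4.23) gives
\begin{equation}
\label{eq:kunita}
E|\xi_z|^p\le C\int|y_z|^pd\nu+C\Big(\int y_z^2\,d\nu\Big)^{p/2}.
\end{equation}

\begin{lemma}
\label{lem:poisson}
Let $\phi\in\mathbb R^B$ and $A\subset B$. If $\int\langle\phi,y\rangle\sin\langle t,y\rangle\,d\nu=0$ for every $t$ supported in $A$, then $E[\langle\phi,\xi\rangle\,|\,\xi_z,\ z\in A]=0$.
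\end{lemma}

\begin{proof}
Differentiate (\ref{eq:cf}) at $t$ in the direction $\phi$. This gives $E[\langle\phi,\xi\rangle e^{i\langle t,\xi\rangle}]=0$ for every $t$ supported in $A$. The claim follows from uniqueness of Fourier transforms.
\end{proof}

\section{Maximal Inequalities}
\label{sec:upper}

Our substitute for Cairoli's inequality uses the terminal value and the square function together.

\begin{theorem}
\label{thm:upper}
Let $S$ be a martingale for an arbitrary filtration. Put $\sigma^2=E[S_{n,n}^2]$ and $q^2=\sum_{i,j\le n}E[x_{i,j}^2]$. For all $\lambda>0$,
$$
\lambda^2P(S_n^*\ge\lambda)\le C\sqrt n\,\log^2(2n)\,\sigma q .
$$
\end{theorem}

\begin{proof}
Put $d_{i,j}=S_{i,j}-S_{i-1,j}$. For fixed $j\le n$ these are martingale differences in $i$, and $\sum_{i\le n}E[d_{i,j}^2]=E[S_{n,j}^2]\le\sigma^2$. Let $g_i=\max_{j\le n}|d_{i,j}|$ and $A=\sum_{i\le n}E[g_i^2]$. Since
$$
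d_{i,j}^2=\sum_{j'\le j}x_{i,j'}(d_{i,j'}+d_{i,j'-1}),
$$
the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:A}
\sigma^2\le A\le2q\Big(\sum_{i,j\le n}E[d_{i,j}^2]\Big)^{1/2}\le2\sqrt n\,\sigma q .
\end{equation}

Put $Z_i=g_i^2+\max_{j\le n}E[g_i^2|\mathcal F_{i-1,j}]$. The inequalities of Markov and Doob give $P(Z_i>t)\le4E[g_i^2]/t$. Let $v=\lambda^2/(32\log(2n))$ and $\Omega'=\{\sum Z_i\le v\}$. By Lemma~\ref{lem:sum},
$$
1-P(\Omega')\le256A\log^2(2n)/\lambda^2 .
$$
On $\Omega'$, the quantity $V$ of Lemma~\ref{lem:exp} is at most $v$ for every row.

Fix $j$, and let $\tau$ be the first $i$ with $|S_{i,j}|\ge\lambda/2$. Then $P(\tau\le n)\le4\sigma^2/\lambda^2$. On $\Omega'\cap\{\tau\le n\}$ we have $|S_{\tau,j}|\le\lambda/2+\sqrt v\le3\lambda/4$. To reach absolute value $\lambda$, the row must therefore move by $\lambda/4$ after $\tau$. Lemma~\ref{lem:exp}, applied conditionally at $\tau$, yields
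$$
P\Big(\Omega',\ \max_{i\le n}|S_{i,j}|\ge\lambda\Big)\le\frac{4\sigma^2}{\lambda^2}\cdot2e^{-\lambda^2/32v}=\frac{4\sigma^2}{n\lambda^2}.
$$
Sum over $j$ and use (\ref{eq:A}).
\end{proof}

For orthonormal fields, (\ref{eq:weak}) already improves on the Rademacher--Menshov bound.

\begin{prop}
\label{prop:white}
If the field is orthonormal and satisfies (\ref{eq:weak}), then $\|S_n^*\|_2\le Cn\log^{3/2}(2n)$.
\end{prop}

\begin{proof}
We may take $n=2^L$ with $L\ge1$. Write
$$
S_{i,j}=T_{i,j}+S_{i,n}+S_{n,j}-S_{n,n},
$$
where $T_{i,j}$ is the sum of the field over $(i,n]\times(j,n]$. The one-parameter Rademacher--Menshov inequality bounds the $L^2$ norms of $\max_i|S_{i,n}|$ and $\max_j|S_{n,j}|$ by $(L+1)n$.

For a dyadic interval $I$ of length less than $n$, let $I'$ be its sibling if $I$ is a left half, and let $I'$ be empty otherwise. For $R=I\times J$, let $d_R$ be the sum of the field over $I'\times J'$. Then $T_z=\sum_{R\ni z}d_R$. Split this sum into $2L-1$ parts according to the ratio $|I|/|J|$.

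The dyadic rectangles with a given ratio form a forest under inclusion, whose roots have a side of length $n$. In this forest define
$$
U_R=\max_{z\in R}\ \sum_{z\in R'\subsetneq R}d_{R'} .
$$
At a leaf $U_R=0$. Otherwise $U_R=\max(U_{R'}+d_{R'})$, the maximum being over the four children $R'$. The variable $U_{R'}$ is a function of the field in $R'$, so it is orthogonal to $d_{R'}$ by (\ref{eq:weak}). Hence
$$
E[U_R^2]\le\sum_{R'\text{ child of }R}\big(E[U_{R'}^2]+|R'|\big).
$$
By induction, the sum of $E[U_R^2]$ over the roots is at most $Ln^2$. The same holds for $-x$. The maximal absolute value of each of the $2L-1$ parts therefore has $L^2$ norm at most $n\sqrt{2L}$.
\end{proof}

The next observation explains why the two properties are treated in separate examples.

\begin{prop}
\label{prop:both}
If $S$ is a martingale, the field is $0$-dependent, and $\sup_zE|x_z|^p<\infty$ for some $p>4$, then $\{X_n\}$ is tight in $D([0,1]^2)$.
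\end{prop}

\begin{proof}
All indices below are at most $n$. By $0$-dependence, Burkholder's inequality applies along a column and gives $\|S_{i,j}-S_{i-1,j}\|_p\le C\sqrt n$. A second application, along a row of $S$, gives $\|S_{i',j}-S_{i,j}\|_p\le C\sqrt{n|i'-i|}$. The same holds in the other direction. As $p/2>2$, Kolmogorov's criterion makes the bilinear interpolations of $X_n$ tight in $C([0,1]^2)$, and the claim follows.
\end{proof}

\section{A Martingale without Point Masses}
\label{sec:block}

We now work with continuous parameters and a $\sigma$-finite measure. The goal is a martingale with small terminal variance that reaches height $1/2$ on a set of substantial measure. It will jump across horizontal and vertical lines, but the height of each jump will vary continuously along its line. Its mixed derivative then has no point masses, and sampling it on a fine lattice produces small differences.

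\begin{prop}
\label{prop:block}
Let $p\ge2$ and $K\ge4$. There are a $\sigma$-finite measure space $(\Omega_0,\nu)$ and finite signed measures $\mu=\mu_\omega$ on $[0,K]^2$, $\omega\in\Omega_0$, with the following properties. Here $M(z)=\mu((-\infty,z])$ for $z\in\mathbb R^2$, and the constants do not depend on $K$.

(i) $|M|\le1$, and $\int|M(z)|\,d\nu\le4/K$ for all $z$.

(ii) Let $z\le z'$. If $g$ is a bounded Borel function of finitely many values of $M$ on $(-\infty,z]$, with $g(0)=0$, then $\int(M(z')-M(z))\,g\,d\nu=0$.

(iii) On a set of $\nu$-measure at least $c$, we have $M\ge1/2$ throughout some closed square of side $1/4$ in $[0,K]^2$.

(iv) For $\alpha,\beta>0$, put $\gamma=\max(\alpha,\beta)$ and
$$
e_r(\alpha,\beta)=\frac1{\alpha\beta}\int\!\!\int_{\mathbb R^2}\big|\mu\big(z+(0,\alpha]\times(0,\beta]\big)\big|^r\,dz\,d\nu .
$$
If $\gamma\le1$ and $2\le r\le p$, then $e_r(\alpha,\beta)\le C\gamma^{r-1}$.

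(v) For all $\alpha,\beta>0$, $e_2(\alpha,\beta)\le16(\gamma^{-1}+K^{-1})$.
\end{prop}

\begin{proof}
{\sl Step 1: configurations.} Fix the integer $\kappa=\lceil2p\rceil$. For $a\ge0$ and $b>0$ put
$$
\rho(a)=\min\{1,(2-a)_+\},\qquad G(a)=\rho(a)^\kappa,\qquad Q(b)=\Big(\frac{(1-b)_+}b\Big)^\kappa .
$$
Let $\Omega_0$ consist of the locally finite sets of signed points on the real line. We use three measures on it.

The measure $\nu^+$ is the law of a stationary renewal process of positive points whose gaps have tail function $G$, multiplied by the mean gap. Its gaps lie in $(1,2)$, its intensity is one, and its total mass is less than $2$. The measure $\nu^-$ is the same with negative points. Under $\nu^d$, the configuration is a {\sl dipole}: a positive point at $t$ and a negative point at $t+D$, where $(t,D)\in\mathbb R\times(0,1)$ has measure $|Q'(D)|\,dt\,dD$.

Let $\nu_0=\nu^++\nu^-+\nu^d$ and $\nu=\nu_0/K$. Let $f$ take the values $1$, $-1$ and $0$ on the three kinds of configuration, so that $\int|f|\,d\nu_0\le4$.

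\medskip
{\sl Step 2: the martingale.} Define
$$
s(a,b)=\frac{G(a)}{G(a)+Q(b)}=\frac{(\rho(a)b)^\kappa}{(\rho(a)b)^\kappa+(1-b)^\kappa},\qquad0<b<1,
$$
with $s(a,0)=0$ and $s(a,b)=1$ for $b\ge1$.

The {\sl view} in a compact interval $W$ is the restriction of the configuration to $W$. If the view is a single point, let $a$ and $b$ be its distances from the left and right ends of $W$. Set
$$
\Phi(W)=
\begin{cases}
0&\text{if the view is empty or contains both signs},\\
\pm1&\text{if it has at least two points, all of sign }\pm,\\
s(a,b)&\text{if it is a single positive point},\\
-s(b,a)&\text{if it is a single negative point}.
\end{cases}
$$

On nonempty views, $\Phi(W)$ is the conditional mean of $f$ under $\nu_0$. Indeed, two points determine $f$. The view consisting of one positive point has density $G(a)G(b)$ under $\nu^+$ and density $Q(b)$ under $\nu^d$, with respect to the position of the point. Since $G(b)=1$ for $b<1$ and $Q(b)=0$ for $b\ge1$,
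$$
s(a,b)\big(G(a)G(b)+Q(b)\big)=G(a)G(b).
$$
For one negative point the densities are $G(a)G(b)$ and $Q(a)$, and the computation is the same.

It follows that $\int|\Phi(W)|\,d\nu_0\le4$. Moreover, if $g$ is a bounded function of the view in $W$ that vanishes on the empty view, then
\begin{equation}
\label{eq:bayes}
\int\Phi(W')\,g\,d\nu_0=\int fg\,d\nu_0\qquad\text{for every }W'\supset W .
\end{equation}
Now put
$$
\widetilde M(u,v)=\Phi([K-v,u]),\qquad M(u,v)=\widetilde M(u\wedge K,v\wedge K),
$$
where the interval is empty if $u+v<K$. The interval grows with each parameter. This gives (i), and (ii) follows from (\ref{eq:bayes}). Also, $M(u,v)=0$ if $u<0$ or $v<0$.

To a point $t$ of the configuration we attach the coordinates $a=v-K+t$ and $b=u-t$ in the $(u,v)$-plane. Take a dipole with $1\le t\le K-1$ and $D>3/4$. For $0\le a\le1/4$ and $1/2\le b\le3/4$, only its positive point is in view, and $M=1/(1+Q(b))\ge1/2$. These dipoles have $\nu$-measure $Q(3/4)(K-2)/K$. This proves (iii).

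\medskip
{\sl Step 3: the mixed derivative.} Consider a positive renewal configuration $\{t_m\}$, with gaps $\Delta_m=t_m-t_{m-1}$ and coordinates $(a_m,b_m)$. The point $t_m$ is leftmost in the view exactly when $0\le a_m<\Delta_m$ and $b_m\ge0$. If a second point is then in view, we have $b_m>1$ and $s(a_m,b_m)=1$. Hence
$$
\widetilde M=\sum_ms(a_m,b_m)\,1\{0\le a_m<\Delta_m,\ b_m\ge0\}.
$$
Because $s(a,0)=0$, the mixed distributional derivative of one term has only three pieces:
\begin{itemize}
\item the area density $s_{ab}$ on $(0,\Delta_m)\times(0,1)$;
\item the line density $s_b(0,b)$ on $\{a=0,\ 0<b<1\}$;
\item the line density $-s_b(\Delta_m,b)$ on $\{a=\Delta_m,\ 0<b<1\}$.
\end{itemize}
A negative renewal configuration is handled through the rightmost point in view. The roles of $a$ and $b$ are exchanged and the signs are reversed.

For a dipole, let $(a,b)$ be the coordinates of the positive point, and $(a',b')=(a+D,b-D)$ those of the negative point. Then
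$$
\widetilde M=s(a,b)\,1\{a\ge0,\ 0\le b<D\}-s(b',a')\,1\{b'\ge0,\ 0\le a'<D\}.
$$
The mixed derivative of the first term consists of:
\begin{itemize}
\item the area density $s_{ab}$ on $(0,2)\times(0,D)$;
\item the line density $s_b(0,b)$ on $\{a=0,\ 0<b<D\}$;
\item the line density $-s_a(a,D)$ on $\{0<a<2,\ b=D\}$;
\item a point mass $-s(0,D)$ at $(a,b)=(0,D)$.
\end{itemize}
The second term contributes the mirror images with opposite signs. Its point mass is $+s(0,D)$ and sits at $(b',a')=(0,D)$. This is again the point $(a,b)=(0,D)$, so {\sl the two point masses cancel}.

Let $\mu$ be the restriction of $\partial_u\partial_v\widetilde M$ to $(-\infty,K]^2$. It is a finite measure on $[0,K]^2$ with distribution function $M$. Only points $t\in[0,K]$ contribute to it, each with one area piece and two line pieces.

\medskip
{\sl Step 4: small rectangles.} Add up the $r$-th powers of the $L^r$ norms of the densities of all pieces, and integrate against $\nu$. The positions $t\in[0,K]$ give a factor $K$, which cancels the normalization of $\nu$. The result is at most twice
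\begin{equation}
\label{eq:pieces}
\int_0^2\!\!\int_0^1\Big(|s_{ab}|^r(G+Q)+|s_b|^r|G'|+|s_a|^r|Q'|\Big)db\,da+\int_0^1|s_b(0,b)|^r(1+Q)\,db,
\end{equation}
where $G=G(a)$ and $Q=Q(b)$.

These integrands are bounded. As a function of $(\rho,b)$, $s$ is smooth on $[0,1]^2\setminus\{(0,1)\}$, and $\rho$ is Lipschitz. So only two places need checking. Near $b=0$,
$$
s_a=O(b^\kappa),\qquad s_b,\,s_{ab}=O(b^{\kappa-1}),\qquad Q=O(b^{-\kappa}),\qquad Q'=O(b^{-\kappa-1}),
$$
and $r\ge2$ suffices. Near $(a,b)=(2,1)$, we use that $s$ is homogeneous of degree zero in $(\rho b,1-b)$. At distance $\theta$ from that point,
$$
s_a,\,s_b=O(\theta^{-1}),\quad s_{ab}=O(\theta^{-2}),\quad G+Q=O(\theta^\kappa),\quad|G'|+|Q'|=O(\theta^{\kappa-1}),
$$
and $\kappa\ge2r$ suffices. Thus (\ref{eq:pieces}) is at most $C$.

Consider one piece, with density $h$, and the mass it gives to $z+(0,\alpha]\times(0,\beta]$. By H\"older's inequality and Fubini's theorem, the integral over $z$ of the $r$-th absolute power of this mass is at most
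$$
(\alpha\beta)^r\|h\|_r^r,\qquad\alpha^r\beta\,\|h\|_r^r,\qquad\text{or}\qquad\alpha\beta^r\|h\|_r^r
$$
for an area, horizontal or vertical piece, respectively. For $\gamma\le1$, each is at most $\alpha\beta\gamma^{r-1}\|h\|_r^r$. The pieces of a point $t$ lie in $\{t\le u\le t+2\}$, and renewal gaps exceed one. A rectangle with $\gamma\le1$ therefore meets a bounded number of pieces. This proves (iv).

\medskip
{\sl Step 5: large rectangles.} Suppose $\gamma=\beta$; in the other case use columns in place of rows. Fix $v$ and put $V(u)=\int M(u,v)^2d\nu$. By (i), and by (ii) with $g=M(u,v)$, the function $V$ is increasing with values in $[0,4/K]$, and
$$
\int\!\!\int_{\mathbb R}\big(M(u+\alpha,v)-M(u,v)\big)^2du\,d\nu=\int_{\mathbb R}\big(V(u+\alpha)-V(u)\big)du\le\frac{4\alpha}K .
$$
The mass of $(u,u+\alpha]\times(v,v+\beta]$ is a difference of two such increments, and it vanishes unless $-\beta\le v\le K$. Hence $\alpha\beta\,e_2(\alpha,\beta)\le16\alpha(K+\beta)/K$, which is (v).
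\end{proof}

\section{Failure of the Invariance Principle}
\label{sec:main}

Let $N$ run through the sufficiently large powers of $2$, and put $B_N=(N,2N]^2\cap\mathbb N^2$. An array $y\in\mathbb R^{B_N}$ is extended by zero, and $Y_z$ denotes its partial sums. The following lemma assembles a single field from one measure on each box.

\begin{lemma}
\label{lem:assembly}
Let $p\ge2$ and $h_N/N\to\infty$. Let $\nu_N$ be measures on $\mathbb R^{B_N}$ such that
\begin{gather}
\max_z\int(y_z^2+|y_z|^p)\,d\nu_N\to0,\label{eq:A1}\\
\sup_z\int Y_z^2\,d\nu_N=o(N^2),\label{eq:A2}\\
\nu_N\Big(\max_{z\in B_N}|Y_z|\ge h_N\Big)\to\infty .\label{eq:A3}
\end{gather}
Let $\xi$ be the sum of independent arrays generated by the $\nu_N$, and let $\Gamma$ be its covariance. Let $\eta$ be an independent centered Gaussian field. Its covariance is the identity $I$ or, if $\|\Gamma\|\le1$, it may be $I-\Gamma$. Then $x=\xi+\eta$, with its natural filtration, has the following properties.

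(i) The family $\{|x_z|^p\}$ is uniformly integrable.

(ii) $\max_{i,j\le n}|E[S_{i,j}^2]-ij|=o(n^2)$. For every fixed $z$, almost surely and in $L^1$,
$$
n^{-2}E\big[(S_{z+(n,n)}-S_z)^2\,\big|\,\mathcal F_z\big]\to1 .
$$

(iii) The finite dimensional distributions of $X_n$ converge to those of the Brownian sheet.

(iv) $P(S_{2N}^*\ge h_N/2)\to1$.
\end{lemma}

\begin{proof}
By (\ref{eq:kunita}) and (\ref{eq:A1}), $E|\xi_z|^p\to0$ as $|z|\to\infty$. Since $E[\eta_z^2]\le1$, this gives (i).

Summing (\ref{eq:A2}) over the dyadic $N<n$ shows that the partial sums of $\xi$ have variance $o(n^2)$, uniformly on $[1,n]^2$. The Gaussian partial sums of $\eta$ then have the covariance of the Brownian sheet up to $o(n^2)$. This gives (iii) and the first part of (ii).

The boxes $B_N$ and the single sites outside them carry independent parts of the field. Fix $z$, and let $A$ be the finite union of those that meet $\{z'\le z\}$. For large $n$, $S_{z+(n,n)}-S_z$ is the sum of two terms. One is a fixed square integrable function of the field in $A$. The other is centered, is independent of the field in $A$, and has variance $n^2(1+o(1))$. This completes (ii).

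The set in (\ref{eq:A3}) has finite measure. Its contribution to $\xi$ is $\sum_{m=1}^\Pi\pm y^{(m)}$, where $\Pi$ is Poisson with mean tending to infinity, the $y^{(m)}$ are i.i.d., and the signs are independent. Choose $Z\in B_N$ as a function of $y^{(1)}$ so that $|Y^{(1)}_Z|\ge h_N$. Let $S'$ be the partial sums of $x$ with the term $m=1$ deleted. Then $S'$ is independent of $Z$, and $E[(S'_z)^2]\le CN^2$ on $B_N$. On $\{\Pi\ge1\}$ we have $S_Z=S'_Z\pm Y_Z^{(1)}$. Therefore
$$
P(S^*_{2N}<h_N/2)\le P(\Pi=0)+CN^2/h_N^2\to0 . \qedhere
$$
\end{proof}

\begin{theorem}
\label{thm:main}
Fix $2\le p<\infty$ and positive numbers $\epsilon_n\to0$. In each of the following cases there is a field which, with its natural filtration, has properties (i)--(iii) of Lemma~\ref{lem:assembly} and satisfies
$$
P(S_n^*\ge\epsilon_n\psi_n)\to1 .
$$

(a) $S$ is a martingale, and $\psi_n=n^{1+1/(3p-2)}$.

(b) $S$ is a martingale, the field is orthonormal, and $\psi_n=n\sqrt{\log n}$.

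(c) The field is $0$-dependent and orthonormal, and $\psi_n=n\log n$.
\end{theorem}

\begin{proof}
Put
$$
\delta=\delta_N=\max\Big\{(\log N)^{-1/4},\ \sup_{n\ge N}\sqrt{\epsilon_n}\Big\}.
$$
We verify (\ref{eq:A1})--(\ref{eq:A3}) with $h_N=c\delta\psi_N$. Note that $\delta\to0$ and $h_N/N\to\infty$. For large $N$ and $2N\le n<4N$ we have $\epsilon_n\psi_n\le h_N/2$. The lower bound on $S_n^*$ will thus follow from Lemma~\ref{lem:assembly}(iv). Write $\Gamma_N=\int yy^\top d\nu_N$.

\medskip
{\sl Sampling the martingale.} For (a) and (b), take $M$ and $\nu$ from Proposition~\ref{prop:block}, with $K=(\psi_N/N)^2$. Let $w$ be uniform on the real square $(N,3N/2]^2$. Let $\ell_1,\ell_2\in[4,N/2K]$ be scales, possibly random and independent of $w$, which we choose below. Put
$$
Y_{i,j}=\delta\psi_N\,M\Big(\frac{i-w_1}{\ell_1},\frac{j-w_2}{\ell_2}\Big).
$$
These are the partial sums of an array $y$ supported in $B_N$. Let $\nu_N$ be $\delta^{-1}$ times the distribution of $y$ under the product of $\nu$ and the law of $(w,\ell_1,\ell_2)$.

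Proposition~\ref{prop:block}(i) gives $\int Y_z^2d\nu_N\le4\delta N^2$, which is (\ref{eq:A2}). After scaling, the square in (iii) contains a lattice point. Hence (\ref{eq:A3}) holds with $h_N=\delta\psi_N/2$.

Each $y_z$ is $\delta\psi_N$ times the $\mu$-mass of a rectangle with sides $1/\ell_1$ and $1/\ell_2$, and $w$ has density $4/N^2$. If both scales are at least $\ell$, Proposition~\ref{prop:block}(iv) gives
\begin{equation}
\label{eq:moment}
\int|y_z|^rd\nu_N\le\frac{4\delta^{r-1}\psi_N^r}{N^2}\,E\Big[e_r\Big(\frac1{\ell_1},\frac1{\ell_2}\Big)\Big]\le\frac{C\delta\,\psi_N^r}{N^2\ell^{\,r-1}},\qquad2\le r\le p .
\end{equation}

Let $z\le z'$, and let $t$ be supported in $\{z''\le z\}$. By Proposition~\ref{prop:block}(ii),
$$
\int(Y_{z'}-Y_z)\sin\langle t,y\rangle\,d\nu_N=0 .
$$
By Lemma~\ref{lem:poisson} and independence of the boxes, the partial sums of $\xi$ form a martingale.

\medskip
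{\sl Case (a).} Here $K=N^{2/(3p-2)}$. Take $\ell_1=\ell_2=N/2K$. The right side of (\ref{eq:moment}) is at most $C\delta K^{3r/2-1}/N\le C\delta$, so (\ref{eq:A1}) holds. Let $\eta$ have covariance $I$. Then $S$ is a sum of two independent martingales, hence a martingale for its natural filtration.

\medskip
{\sl Case (b).} Here $K=\log N$. Let $\ell_1$ and $\ell_2$ be independent, with values in $[N^{1-1/p},N^{1-1/(2p)}]$ and uniformly distributed logarithms. The right side of (\ref{eq:moment}) is at most $CN^{-1+(r-1)/p}\log^{r/2}N$, so (\ref{eq:A1}) holds.

We claim that $\|\Gamma_N\|\to0$. Identify $\phi\in\mathbb R^{B_N}$ with the function equal to $\phi_{i,j}$ on $(i-1,i]\times(j-1,j]$. Then
$$
\langle\phi,y\rangle=\delta\psi_N\int\phi(w_1+\ell_1u,\,w_2+\ell_2v)\,\mu(du,dv).
$$
Put $F(\theta)=\int|\hat\mu(\theta)|^2d\nu$ for $\theta\in\mathbb R^2$. Extend the integral over $w$ to the whole plane and apply Plancherel's theorem. This gives
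\begin{equation}
\label{eq:spectral}
\|\Gamma_N\|\le4\delta\log N\,\sup_{\zeta_1\zeta_2\ne0}E\big[F(\ell_1\zeta_1,\ell_2\zeta_2)\big].
\end{equation}

On the set $\{|\theta_1|\le1/\alpha,\ |\theta_2|\le1/\beta\}$, the Fourier transform of $1_{(0,\alpha]\times(0,\beta]}$ has modulus at least $c\alpha\beta$. By Plancherel's theorem again,
\begin{equation}
\label{eq:box}
\alpha\beta\int_{|\theta_1|\le1/\alpha,\ |\theta_2|\le1/\beta}F(\theta)\,d\theta\le Ce_2(\alpha,\beta).
\end{equation}
Parts (iv) and (v) of Proposition~\ref{prop:block} give, for all integers $m_1,m_2$,
$$
e_2(2^{m_1},2^{m_2})\le C\big(2^{-|m_1|}+2^{-|m_2|}+K^{-1}\big).
$$

Let $T=(\log N)/(2p)$. The point $(\ell_1\zeta_1,\ell_2\zeta_2)$ has density $T^{-2}|\theta_1\theta_2|^{-1}$ on a rectangle. In each coordinate, the range of $|\theta_i|$ is covered by at most $CT$ intervals $(2^{-m_i-1},2^{-m_i}]$. Apply (\ref{eq:box}) to each product of two such intervals. Then
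$$
E\big[F(\ell_1\zeta_1,\ell_2\zeta_2)\big]\le\frac C{T^2}\sum_{m_1,m_2}e_2(2^{m_1},2^{m_2})\le C\Big(\frac1T+\frac1K\Big)\le\frac C{\log N}.
$$
By (\ref{eq:spectral}), $\|\Gamma_N\|\le C\delta$, as claimed.

The boxes are disjoint, so $\|\Gamma\|\le1$ after we discard finitely many of them. Let $\eta$ have covariance $I-\Gamma$, which makes $x$ orthonormal. Take $z''\le z\le z'$. The entry at $z''$ is orthogonal to the increment of the partial sums from $z$ to $z'$, both under the covariance $I$ and under $\Gamma$. It is therefore orthogonal to that increment under $I-\Gamma$. Since $\eta$ is Gaussian, its partial sums form a martingale. As in (a), $S$ is a martingale.

\medskip
{\sl Case (c).} For integers $k$, let $g(k)=1/k$ if $N^{1-1/p}<|k|\le N^{1-1/(2p)}$, and let $g(k)=0$ otherwise. Let $w$ be uniform on the lattice points of $(5N/4,7N/4]^2$. Put
$$
y_{w+(k,-k)}=\delta N g(k),
$$
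with all other entries zero. Let $\nu_N$ be $\delta^{-1}$ times the law of $y$.

For $2\le r\le p$,
$$
\int|y_z|^rd\nu_N\le CN^{r-2}\sum_k|g(k)|^r\le CN^{-1+(r-1)/p},
$$
which gives (\ref{eq:A1}). We always have $|Y_z|\le C\delta N\log N$. Since $\sum g(k)=0$, we have $Y_z=0$ unless one coordinate of $z-w$ is at most $N^{1-1/(2p)}$ in absolute value. That event has probability $O(N^{-1/(2p)})$, which gives (\ref{eq:A2}). Finally,
$$
Y_{2N,w_2}=\delta N\sum_{k>0}g(k)\ge c\delta N\log N,
$$
which gives (\ref{eq:A3}).

The partial sums of $\sum k^{-1}\sin k\theta$ are uniformly bounded, so $|\hat g|\le C$. Summing over all $w\in\mathbb Z^2$ and using Parseval's identity, we get $\|\Gamma_N\|\le4\delta\sup|\hat g|^2\to0$. We may again give $\eta$ the covariance $I-\Gamma$, and $x$ is orthonormal.

No two points in the support of $y$ are comparable. Hence $y_z\sin\langle t,y\rangle=0$ whenever $t$ is supported in $\{z'\le z,\ z'\ne z\}$. By Lemma~\ref{lem:poisson},
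$$
E[\xi_z\,|\,\xi_{z'},\ z'\le z,\ z'\ne z]=0 .
$$
The matrix $I-\Gamma$ vanishes at distinct comparable points, so the Gaussian field $\eta$ has the same property. By independence so does $x$, which is therefore $0$-dependent.
\end{proof}

If $\epsilon_n\psi_n/n\to\infty$, then $\sup|X_n|\to\infty$ in probability, and no subsequence of $\{X_n\}$ is tight. Combining Theorem~\ref{thm:upper} with case (a) for $p=2$ gives the exact exponent.

\begin{corollary}
If $S$ is a martingale with $\sup_zE[x_z^2]<\infty$ and $E[S_{n,n}^2]=O(n^2)$, then $S_n^*=O(n^{5/4}\log n)$ in probability. This rate cannot be replaced by any sequence that is $o(n^{5/4})$. That remains so if one also assumes uniformly integrable squares and convergence of $X_n$ to the Brownian sheet in finite dimensional distributions.
\end{corollary}

\section{Conclusion}

For martingales with $L^2$-bounded differences and variance $O(n^2)$, dropping commutation raises the worst-case growth exponent of the maximum from $1$ to $5/4$. Orthonormality reduces the loss to a power of $\log n$. It does not restore tightness, even together with a moment bound of any fixed finite order.

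Three questions are left open: the powers of the logarithm in all three cases, the exact exponent in Theorem~\ref{thm:main}(a) when $p>2$, and whether there are martingale examples with uniformly bounded differences.

\end{document}
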